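# Optimal dwell times for observer-based switched-linear system identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the dwell times needed to identify a discrete-time switched-linear system (SLS) from one input-output record when neither the state nor the switching sequence is measured. For minimal submodels with $n$ states and $m$ inputs, the submodels are identifiable from almost every record if every segment has at least $n+1$ samples and every submodel has one segment of at least $(m+2)n+m+1$ samples. Neither number can be lowered. Both are attained by an algorithm that runs in time linear in the record length and tolerates small input and output noise. The algorithm also finds every switch exactly when adjacent submodels have different output equations. For one input and one output, the dwell times are $n+1$ and $3n+2$. The recovery theorems of Bencherki, Türkay, and Akçay use at least $4n+2$, together with structural and switch identifiability assumptions that we remove. We also find a sharp angular threshold for exact recovery by their convex relaxation, with an error bound valid at every noise level.

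**AMS:** 93B30, 93B15, 93C30.

## 1. Introduction

An SLS is a linear time-varying system whose matrices take finitely many values, called discrete states or submodels. Such models describe plants with several operating regimes, and they include piecewise-linear models, in which the regime depends on the state. To identify an SLS, one must segment the record and estimate the submodels at the same time. This paper asks how long the system must stay in a discrete state for this to be possible.

### 1.1 Related work

The closest work is that of Bencherki, Türkay, and Akçay [2]. They use a deadbeat observer to turn a single-input/single-output (SISO) SLS into a switched ARX (SARX) model. Their Theorems 4.1, 5.1, and 6.1 recover the discrete states by sparse optimization or by block basis pursuit denoising (BBPDN), and then recover the switching sequence. Every switch is assumed to be identifiable from the data. The same authors treat the choice of a common state basis in [3], and realization from given Markov parameters in [4].

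For SARX models, algebraic and sparse methods were developed in [19, 1, 12, 13]. Recent work allows errors in variables [10]. Mu et al. [11] obtain uniqueness for $\sigma$ regressions of dimension $r$ from $((r-1)\sigma^2+(r+1)\sigma)/2$ samples, with no dwell time. For state-space models, the finite-sample bound in [15] assumes that the switching is observed.

Rank and subspace tests for switches appear in [18, 9, 14, 13], and our algorithms use that idea. For a time-invariant system, Camlibel, van Waarde, and Rapisarda [6] determine the shortest informative experiment. For a single-output system of known order $n$, its length is $(m+2)n+m$. Exact recovery by total variation penalties is studied for change-in-mean models in [16].

### 1.2 Motivation for the state-space setting

SARX results do not settle the state-space problem. In a SARX model, every sample obeys the regression of some submodel. In an SLS, the $n$ samples following a switch need not obey any of them. Moreover, a run of switches can imitate a submodel that does not exist, and can do so for every input (Example 7.1). A recovery theorem must exclude such false submodels.

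### 1.3 Contributions

The main step is Proposition 3.1. For almost every record, a model that fits $(m+2)n+m+1$ consecutive samples is a true submodel, even if the window contains several switches. The only condition on the switching is that $n+1$ consecutive samples of the window share a discrete state. Hidden switching therefore costs exactly one sample more than the time-invariant bound of [6].

The SISO case compares with [2] as follows, where $\gamma\ge 2n$ is the excitation constant of [2].

| | [2] | This paper |
|---|---|---|
| One long segment per submodel | $\gamma+2n+2\ge 4n+2$ | $3n+2$, optimal |
| Minimum dwell time to find all switches | $\gamma+2n+2$, or rank conditions on each short segment | $n+1$, optimal |
| Submodels | stable and minimal, with conditions on the observer filters | minimal |
| Excitation and switch identifiability | assumed | not assumed; almost every record works |
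| Computation | sparse or cone program, then clustering | $O(N\sigma)$ small singular value decompositions (SVDs) |

These results hold for any number of inputs and outputs. They exclude a null set of records, which may contain a prescribed multi-sine input. Our result on BBPDN, Theorem 6.1, has no exceptional set.

### 1.4 Organization of the paper

Section 2 states the problem. Section 3 studies the observer regression on windows that contain switches. Sections 4 and 5 recover the discrete states and the switching sequence. Section 6 treats the convex relaxation. Section 7 proves optimality through examples, and Section 8 concludes. The longer proofs are in the appendices.

## 2. Problem statement for the SLS identification

Consider
$$
x(k+1)=A_{\varphi(k)}x(k)+B_{\varphi(k)}u(k),\qquad y(k)=C_{\varphi(k)}x(k)+D_{\varphi(k)}u(k) \tag{1}
$$
for $1\le k\le N$, with $x(k)\in\mathbb R^n$, $u(k)\in\mathbb R^m$, and $y(k)\in\mathbb R^p$. The switching sequence $\varphi$ maps $[1,N]$ onto $\{1,\dots,\sigma\}$. The discrete state $\mathcal P_l=(A_l,B_l,C_l,D_l)$ has transfer function $G_l$. The positive integers $n,m,p$ are known, while $\sigma$, $\varphi$, and $x$ are not.

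A *segment* is a maximal interval on which $\varphi$ is constant. Its *dwell time* is its number of samples. Let $\delta_*$ be the least dwell time, the first and last segments included. Let $L_*$ be the largest integer such that every discrete state has a segment of at least $L_*$ samples. Put
$$
r=(n+1)m+n,\qquad L_0=r+n+1=(m+2)n+m+1 .
$$

**Assumption 2.1.** The discrete states are controllable and observable, and their transfer functions are distinct.

**Assumption 2.2.** $\delta_*\ge n+1$ and $L_*\ge L_0$.

For fixed $\varphi$, the record $w(k)=(u^T(k)\;\,y^T(k))^T$ is a linear function of
$$
v=(x(1),u(1),\dots,u(N))\in\mathbb R^Q,\qquad Q=n+mN .
$$
"Almost every" refers to Lebesgue measure. The measurements $\hat w(k)$ satisfy $\|\hat w(k)-w(k)\|\le\varepsilon$ for a known $\varepsilon\ge0$. Vector norms are Euclidean.

**Problem 2.1.** From $\hat w$, find $\sigma$, the discrete states up to similarity, and $\varphi$.

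**Definition 2.1.** For $1\le\delta\le L$, let $\mathcal C(\delta,L)$ be the class of systems (1) that satisfy Assumption 2.1, $\delta_*\ge\delta$, and $L_*\ge L$. The class is *identifiable* if the following holds for each member and almost every $v$: every member that can produce the same record has the same set of transfer functions.

**Remark 2.1.** If $x(1)$ is fixed, discard the first $n$ samples. When the first segment contains them, controllability makes $u\mapsto(x(n+1),u(n+1),\dots,u(N))$ an affine surjection. Our recovery results then hold for almost every input, provided that the shortened record meets their dwell time conditions.

## 3. Observer-based regression across the switches

We take $p=1$, except in Sections 5.1 and 7. Let
$$
\alpha_l(s)=\det(sI-A_l),\qquad \beta_l(s)=\alpha_l(s)G_l(s),\qquad \xi_l(s)=(-\beta_l(s)\;\;\alpha_l(s))^T .
$$
The polynomial vector $\xi_l(s)$ has degree $n$. Its entries have no common root, since otherwise $G_l$ would have a realization of order less than $n$.

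We identify a polynomial vector of degree at most $n$ with the stack of its coefficients, in increasing powers. The stack has $(m+1)(n+1)=r+1$ entries. Write
$$
\xi_l=\begin{bmatrix}-\theta_l\\ 1\end{bmatrix},\qquad
h(k)=\begin{bmatrix}w(k-n)\\ \vdots\\ w(k)\end{bmatrix}=\begin{bmatrix}z(k)\\ y(k)\end{bmatrix}.
$$
A sequence on an interval $J$ with $|J|>n$ is a trajectory of $\mathcal P_l$ if and only if
$$
\xi_l^Th(k)=y(k)-z^T(k)\theta_l=0\qquad\text{whenever }[k-n,k]\subset J. \tag{2}
$$
Indeed, trajectories satisfy (2) by the Cayley–Hamilton theorem, and both spaces have dimension $n+m|J|$. Equation (2) is the deadbeat observer regression of [2]. The observer canonical form built from $\theta_l$ is similar to $\mathcal P_l$.

**Definition 3.1.** An instant $k>n$ is *settled in $l$* if $\varphi=l$ on $[k-n,k]$.

Only the first $n$ instants of a segment are unsettled. Hence, if $\delta_*\ge n+1$, any $n+1$ consecutive instants include a settled one.

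Fix $\varphi$. Let $W_J$ be the space of restrictions of $w$ to $J$ as $v$ ranges over $\mathbb C^Q$.

**Lemma 3.1.** *Suppose that Assumption 2.1 holds.*

*(a) For every $k$, the map $v\mapsto(x(k),u(k),\dots,u(N))$ is onto.*

*(b) If $j$ is settled and $J$ is an interval containing $[j-n,j]$, then $\dim W_J=n+m|J|$.*

The proof is in Appendix A.

For $n<k\le N-r$, define the square block Hankel matrix
$$
H(k)=[\,h(k)\;\;h(k+1)\;\cdots\;h(k+r)\,].
$$
It uses $L_0$ consecutive samples, and its entries are linear forms in $v$.

**Proposition 3.1.** *Suppose that Assumption 2.1 holds and that some $j\in[k,k+r]$ is settled in $l$.*

*(a) For almost every $v$, any $r$ columns of $H(k)$ are linearly independent.*

*(b) If $\det H(k)=0$ for all $v$, then $\xi_l^TH(k)=0$ for all $v$.*

The proof is in Appendix B. The difficulty in (b) is that the model fitting the window could, a priori, vary with $v$.

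Call $v$ *generic* if, for every sequence $\varphi$, each minor of each $H(k)$ and each form $\xi_l^Th(k)$ is either identically zero or nonzero at $v$. Only finitely many polynomials are involved, so almost every $v$ is generic. The exceptional set does not depend on $\varphi$. The switching may therefore depend on the state and the input in any way that respects the dwell times.

If $j$ is settled in $l$, then by Lemma 3.1(b) the vector $h(j)$ ranges over the whole hyperplane annihilated by $\xi_l$. Thus $\xi_{l'}^Th(j)$ is not identically zero for $l'\ne l$. Together with Proposition 3.1, this proves the following.

**Lemma 3.2.** *Suppose that Assumption 2.1 holds, $\delta_*\ge n+1$, and $v$ is generic.*

*(a) If $H(k)$ is singular, its left kernel is spanned by $\xi_l$, where $l$ is the discrete state at any settled instant of $[k,k+r]$.*

*(b) If $j$ is settled in $l$, then $\xi_{l'}^Th(j)=0$ if and only if $l'=l$.*

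## 4. Estimation of the discrete states

A *test matrix* is a matrix with between $r+1$ and $2r+2$ columns, each of the form $h(k)$. A hat denotes the same matrix built from the measurements. We say that the measured matrix *passes* if its $(r+1)$-st singular value is at most
$$
\tau=(r+1)\varepsilon .
$$

> **Algorithm 1. Estimation of the discrete states**
>
> **Inputs:** $\hat w$, $n$, $\varepsilon$.
>
> 1. Start with an empty list $\mathcal L$.
> 2. For $k=n+1,\dots,N-r$, add $k$ to $\mathcal L$ if $\hat H(k)$ passes and no $[\hat H(q)\;\;\hat H(k)]$ with $q\in\mathcal L$ passes.
> 3. For each $q\in\mathcal L$, take a left singular vector for the least singular value of $\hat H(q)$. Scale it to $(-\hat\theta^T\;\,1)^T$.
>
> **Outputs:** $\mathcal L$ and the vectors $\hat\theta$.

Suppose that Assumptions 2.1 and 2.2 hold and that $v$ is generic.

### 4.1 Noiseless data

For $\varepsilon=0$, passing means having rank at most $r$. A segment of $\mathcal P_l$ with at least $L_0$ samples contains $r+1$ consecutive settled instants. By (2), it yields a matrix $H(k)$ annihilated by $\xi_l$. By Lemma 3.2(a), the left kernel of every singular $H(k)$ is spanned by one of $\xi_1,\dots,\xi_\sigma$. Two singular windows pass together exactly when their left kernels agree. Thus $\mathcal L$ contains exactly one window for each discrete state, and Step 3 returns $\theta_1,\dots,\theta_\sigma$.

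Now let a second member of $\mathcal C(n+1,L_0)$, with vectors $\xi'_i$, produce the same record. We do not assume that the record is generic for this system. Each $\xi'_i$ annihilates some $H(k)$, so it is one of the $\xi_l$.

Conversely, fix $l$ and take $n+1$ consecutive instants settled in $l$. One of them, say $j$, is also settled for the second system. Then $(\xi_i')^Th(j)=0$ for some $i$. Since $\xi'_i$ is one of the true vectors, Lemma 3.2(b) gives $\xi'_i=\xi_l$. The two sets of transfer functions coincide.

### 4.2 Bounded noise

Let $g>0$ be the least nonzero singular value among the finitely many noiseless test matrices. Put
$$
\Xi=\max_l\|\xi_l\|\ge1,\qquad \varepsilon_0=\frac{g}{8(r+1)\Xi},
$$
and let $\varepsilon\le\varepsilon_0$. Noise changes a test matrix by at most $\sqrt{(2r+2)(n+1)}\,\varepsilon\le\tau$ in spectral norm. Each singular value therefore moves by at most $\tau$. Since $2\tau<g$, every test has the same outcome as it has without noise.

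Let $q\in\mathcal L$ represent $\mathcal P_l$, and let $\hat\xi$ be the unit singular vector in Step 3. Then $\|\hat\xi^TH(q)\|\le2\tau$. Write $\hat\xi=a\xi_l+e$ with $e\perp\xi_l$. Since $H(q)$ has rank $r$,
$$
\|e\|\le 2\tau/g\le 1/(4\Xi).
$$
Hence $|a|\ge3/(4\Xi)$, and the last entry of $\hat\xi$ satisfies $|\hat\xi_{r+1}|\ge1/(2\Xi)$. It follows that
$$
\|\hat\theta-\theta_l\|=\frac{\|e-e_{r+1}\xi_l\|}{|\hat\xi_{r+1}|}\le4\Xi^2\|e\|\le\frac{8\Xi^2\tau}{g}.
$$
We have proved the main result.

**Theorem 4.1.** *Suppose that Assumptions 2.1 and 2.2 hold. For every generic $v$, and hence for almost every $v$, the following statements are true.*

*(a) From noiseless data, Algorithm 1 returns $\sigma$ and exactly the vectors $\theta_1,\dots,\theta_\sigma$.*

*(b) Every member of $\mathcal C(n+1,L_0)$ that produces the same record has the same set of transfer functions.*

*(c) If $\varepsilon\le\varepsilon_0$, Algorithm 1 returns exactly $\sigma$ vectors. After relabeling,*
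$$
\max_l\|\hat\theta_l-\theta_l\|\le 8(r+1)\Xi^2\varepsilon/g .
$$

*In (a) and (c), the algorithm computes $O(N\sigma)$ SVDs of size at most $(r+1)\times(2r+2)$.*

## 5. Estimation of the switching sequence

Let $q_l\in\mathcal L$ represent $\mathcal P_l$. We say that $l$ *fits* at $k$ if $[\hat H(q_l)\;\;\hat h(k)]$ passes. Under the hypotheses of Theorem 4.1(c), this happens exactly when $\xi_l^Th(k)=0$.

> **Algorithm 2. Estimation of $\varphi$**
>
> **Inputs:** $\hat w$, $\varepsilon$, $\mathcal L$.
>
> 1. Set $k=1$.
> 2. Find the index $l$ that fits at $k+n$.
> 3. Let $k'$ be the first instant after $k+n$ at which $l$ does not fit. If there is none, let $k'=N+1$.
> 4. Set $\hat\varphi=l$ on $[k,k'-1]$. If $k'\le N$, set $k=k'$ and return to Step 2.
>
> **Output:** $\hat\varphi$.

To locate the switches exactly, we use Assumption 3.4(i) of [2], restricted to adjacent segments.

**Assumption 5.1.** If a segment of $\mathcal P_{l'}$ directly follows a segment of $\mathcal P_l$, then $[C_l\;\,D_l]\ne[C_{l'}\;\,D_{l'}]$.

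Suppose that Step 2 is entered at the first instant $k$ of a segment of $\mathcal P_l$. Then $k+n$ is settled, and by Lemma 3.2(b) only $l$ fits there. The index $l$ continues to fit until the segment ends.

Let the next segment start at $k^+$, with discrete state $\mathcal P_{l'}$. Compare $h(k^+)$ with the vector obtained by keeping $\mathcal P_l$ active for one more step. They differ only in the last entry, and the second is annihilated by $\xi_l$. Therefore
$$
\xi_l^Th(k^+)=(C_{l'}-C_l)x(k^+)+(D_{l'}-D_l)u(k^+).
$$
By Assumption 5.1 and Lemma 3.1(a), this form is not identically zero. It is thus nonzero at a generic $v$, and Step 3 returns $k^+$. Induction gives $\hat\varphi=\varphi$.

Now drop Assumption 5.1 and let $\delta_*\ge2n+1$. If Step 2 is entered between $0$ and $n$ steps after a segment starts, then $k+n$ is settled in that segment, so $l$ is correct. The index $l$ fits up to $k^+-1$, and it fails at $k^++n$ by Lemma 3.2(b). Hence $k^+\le k'\le k^++n$, and the induction continues. This proves the next theorem.

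**Theorem 5.1.** *Suppose that Assumptions 2.1 and 2.2 hold, $v$ is generic, and $\varepsilon\le\varepsilon_0$.*

*(a) Under Assumption 5.1, Algorithm 2 returns $\varphi$ on all of $[1,N]$.*

*(b) If instead $\delta_*\ge2n+1$, it returns the correct succession of discrete states and finds each switch with a delay of at most $n$.*

### 5.1 Extension to several outputs

For $p>1$, choose $K\in\mathbb R^{m\times p}$ and $F\in\mathbb R^{p\times p}$, and let $f_i^T$ be the rows of $F$. Form the $p$ single-output records
$$
\big(u(k)-Ky(k),\;f_i^Ty(k)\big),\qquad 1\le i\le p. \tag{3}
$$
This is a change of variables in the recorded data and needs no new experiment. Run Algorithms 1 and 2 on the records (3), with noise bound $(1+\|K\|+\|F\|)\varepsilon$. A test passes when it passes for every $i$.

**Theorem 5.2.** *Let $p$ be arbitrary, and suppose that Assumptions 2.1 and 2.2 hold. For almost every $(K,F,v)$ and all sufficiently small $\varepsilon$, this procedure finds $\sigma$ and determines the first $2n+1$ Markov parameters of each $G_l$ with error $O(\varepsilon)$. For $\varepsilon=0$ it determines each $G_l$ exactly. Statements (a) and (b) of Theorem 5.1 remain true, and $\mathcal C(n+1,L_0)$ is identifiable.*

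The proof is in Appendix C.

## 6. Convex relaxation

In this section, $y(k)$ and $z(k)$ denote measured quantities. Consider the BBPDN problem
$$
\min_{\theta(\cdot)}\ \sum_k\|\theta(k)-\theta(k-1)\|
\quad\text{subject to}\quad
\sum_k\big(y(k)-z^T(k)\theta(k)\big)^2\le\rho^2 . \tag{4}
$$
This is the program of [2] with the coefficients of lag greater than $n$ set to zero and the others unrestricted. It is also the constrained form of the method in [12].

The exactness of (4) depends on how much the regressors turn.

**Definition 6.1.** For $a\le b$, let
$$
\Omega(a,b)=\min\sum_{j=a}^{b-1}\angle(\psi_j,\psi_{j+1}),
$$
where the minimum is over unit vectors $\psi_j\perp z(j)$, and angles lie in $[0,\pi]$.

Persistence of excitation bounds $\Omega$ from below. Suppose that a block $J$ of $T$ consecutive instants satisfies
$$
\frac1T\sum_{j\in J}\frac{z(j)z^T(j)}{\|z(j)\|^2}\ge\mu^2I,\qquad \mu>0 . \tag{5}
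$$
Let $i$ be the first instant of $J$. Some $j\in J$ has $|z^T(j)\psi_i|\ge\mu\|z(j)\|$, and then $\angle(\psi_i,\psi_j)\ge\|\psi_i-\psi_j\|\ge\mu$. By the triangle inequality on the sphere, disjoint blocks satisfying (5) each contribute at least $\mu$ to $\Omega$.

**Theorem 6.1.** *Let $\theta^*\in\mathbb R^r$, and suppose that $z(j)\neq0$ on $[a,b]$. Put*
$$
E^2=\sum_{j=a}^b\big(y(j)-z^T(j)\theta^*\big)^2 .
$$

*(a) Let $k\in[a,b]$, and suppose that*
$$
\vartheta=\min\{\Omega(a,k),\ \Omega(k,b),\ \Omega(a,b)-\pi,\ \pi\}>0 .
$$
*For every $\rho\ge0$, and whatever the data outside $[a,b]$, every solution of (4) satisfies*
$$
\|\hat\theta(k)-\theta^*\|\le\frac{6(\rho+E)}{1-\cos\vartheta}\Big(\sum_{j=a}^b\|z(j)\|^{-2}\Big)^{1/2}.
$$

*(b) Suppose that $E=0$ and $\Omega(a,b)<\pi$. Then the equations on $[a,b]$ form the middle segment of a noiseless three-segment regression for which no solution of (4) with $\rho=0$ equals $\theta^*$ anywhere on $[a,b]$.*

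The proof is in Appendix D. The condition $\Omega(a,k)>0$ says only that $z(a),\dots,z(k)$ span $\mathbb R^r$. Part (b) shows that the threshold $\pi$ is sharp for switched regressions. Example 7.3 exhibits failure on SLS data.

Now let $[a,b]$ be the set of settled instants of a segment of $\mathcal P_l$. Suppose that it has at least $T(1+\lceil\pi/\mu\rceil)$ elements and that all its blocks of length $T$ satisfy (5). Then $\vartheta\ge\mu$ for $a+T-1\le k\le b-T+1$. Condition (5) forces $T\ge r$ and $\mu\le1$, so there are more than $r$ such instants. For noiseless data and $\rho=0$, every solution equals $\theta_l$ at all of them.

Conversely, a value held for $r+1$ consecutive instants gives a left null vector of some $H(k)$. Lemma 3.2(a) then shows that it is a true parameter vector. We obtain the following.

**Corollary 6.1.** *Suppose that Assumption 2.1 holds, $\delta_*\ge n+1$, $v$ is generic, and every discrete state has a segment as just described. For noiseless data and $\rho=0$, the values that a solution of (4) holds for $r+1$ consecutive instants are exactly $\theta_1,\dots,\theta_\sigma$.*

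## 7. Examples and optimality of the dwell times

Let $S$ be the shift matrix, with $Se_i=e_{i+1}$ for $i<n$ and $Se_n=0$. For scalars $b,c\neq0$ and $d$, put
$$
\mathcal S(b,c,d)=(S,\;b\,e_1e_1^T,\;c\,e_n^T,\;d\,e_1^T).
$$
This submodel is stable and minimal, and it uses only the first input $u_1$. Switching among such submodels gives
$$
y(k)=c(k)\,b(k-n)\,u_1(k-n)+d(k)\,u_1(k),\qquad k>n. \tag{6}
$$
For $p>1$, append outputs that are identically zero.

**Example 7.1 (minimum dwell time $n$).** Take
$$
\mathcal P_1=\mathcal S(2,1,0),\qquad \mathcal P_2=\mathcal S(1,\tfrac12,0),\qquad \mathcal P_3=\mathcal S(1,1,0).
$$
Their transfer functions from $u_1$ are $2s^{-n}$, $\frac12s^{-n}$, and $s^{-n}$. Let $R$ be any multiple of $n$. Consider two systems that use $\mathcal P_1$ on $[1,R]$ and $\mathcal P_2$ on $[R+1,2R]$. On $[2R+1,3R]$, the first alternates $\mathcal P_1,\mathcal P_2,\mathcal P_1,\dots$ every $n$ steps, while the second uses $\mathcal P_3$.

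In both systems, $c(k)b(k-n)=1$ for $k>2R$. By (6), they produce the same record for every $v$. Both belong to $\mathcal C(n,R)$ and satisfy Assumption 5.1. Yet their sets of discrete states and their switching sequences differ.

**Example 7.2 (long segments of $L_0-1$ samples).** Put $M=L_0-1=r+n$. Let
$$
\mathcal P_1=\mathcal S(1+\eta,1,1),\qquad \mathcal P_2=\mathcal S(1,1,2),\qquad \mathcal P_3=\mathcal S(1,1,3)
$$
be active on $[1,M+1]$, $[M+2,2M+1]$, and $[2M+2,3M+1]$, respectively. We reproduce the record with a system whose segments are
$$
J_1=[1,M],\qquad J_2=[M+1,2M],\qquad J_3=[2M+1,3M+1].
$$
The record is a trajectory of $\mathcal P_1$ on $J_1$. By (6) and (2), it is a trajectory of $\mathcal P_3$ on $J_3$. On $J_2$ there are $r$ regression equations, for $M+1+n\le k\le2M$. The vector $\theta_2$ satisfies all of them except the first, whose residual is $\eta u_1(M+1)$.

First let $\eta=0$. The instant $2M+1$ is settled, so Proposition 3.1(a) applies to $H(M+1+n)$. For generic $v$, its first $r$ columns are independent. Since $y(k)=z^T(k)\theta_2$ in these columns, the $r$ regressors are independent too. At the two junctions, the states of the adjoining trajectories are
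$$
x(M+1)\quad\text{and}\quad x(M+1)-u_1(M+1)e_n,
$$
$$
x(2M+1)\quad\text{and}\quad x(2M+1)-u_1(2M+1)e_n .
$$
By Lemma 3.1(a), we can choose a generic $v_0$ at which these four vectors and $u_1(M+1)$ are nonzero.

For $(\eta,v)$ near $(0,v_0)$, the $r$ equations have a unique solution $\theta'$. It is close to $\theta_2$, and it differs from $\theta_2$ when $\eta\ne0$. Its observer canonical form $\mathcal P_2'$ is stable and minimal, because both properties are open. By observability, the four junction states depend continuously on $(\eta,v)$, so they remain nonzero.

Any nonzero vector can be mapped to any other by an invertible matrix. Change the basis of $\mathcal P_2'$ to match the states at $M+1$. Then change the basis of $\mathcal P_3$ to match them at $2M+1$. The resulting SLS produces the given record.

Thus, for a fixed small $\eta\neq0$, an open set of $v$ admits two explanations in $\mathcal C(M,M)$ with different sets of transfer functions. Both have three stable discrete states and two switches, and both satisfy Assumption 5.1.

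Example 7.1 excludes $\delta\le n$, and Example 7.2 excludes $L\le L_0-1$. Theorems 4.1 and 5.2 cover all remaining pairs.

**Theorem 7.1.** *For all $n,m,p\ge1$ and $1\le\delta\le L$, the class $\mathcal C(\delta,L)$ is identifiable if and only if*
$$
\delta\ge n+1\qquad\text{and}\qquad L\ge(m+2)n+m+1 .
$$

The convex relaxation has no such threshold in terms of the dimensions alone.

**Example 7.3 (failure of BBPDN).** Let $p=1$ and take any $R\ge L_0$. Use $\mathcal S(1,1,0)$ on $[1,R]$ and $\mathcal S(1,1,1)$ on $[R+1,2R]$. A parameter sequence that takes both true feedthrough values has cost at least $1$ in (4).

Let $u_1\equiv1$. Keep $\theta_1$ on the first segment. On the second, add $1/(n+1)$ to its coefficients of $u_1(k-n),\dots,u_1(k)$. This sequence fits the data exactly and has cost $(n+1)^{-1/2}<1$.

For nearby inputs, project each $\theta(k)$ onto its perturbed equation. The cost stays below $1$. Hence, on an open set of $v$, every solution with $\rho=0$ misses a discrete state. For generic $v$ in this set, any $r$ consecutive settled regressors have full rank, and Algorithm 1 succeeds. In particular, the rank condition that defines $\gamma$ in [2] does not by itself guarantee recovery by BBPDN.

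## 8. Conclusions

The dwell times required for identifiability of a state-space SLS are exactly $n+1$ and $(m+2)n+m+1$. They do not depend on the number of discrete states, and local rank tests attain them. The convex relaxation obeys a different condition, namely that the regressors turn through a total angle greater than $\pi$.

Optimality is meant in the sense of Definition 2.1, over all minimal submodels of order $n$. A known small observability index may permit shorter segments when there are several outputs. The tolerance $\varepsilon_0$ depends on the record, and we give no statistical rates. As in [2], each submodel is recovered in its own basis; a common basis is the subject of [3].

## Appendix A

*Proof of Lemma 3.1.* Controllability implies that every $[A_l\;\,B_l]$ has rank $n$. Hence each map
$$
(x(k),u(k),\dots,u(N))\mapsto(x(k+1),u(k+1),\dots,u(N))
$$
is onto. Part (a) follows by induction.

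For (b), let $a$ be the first instant of $J$. By (a), it suffices to show that $w|_J=0$ implies $x(a)=0$. Observability on $[j-n,j]$ gives $x(j-n)=0$. Suppose that $x(k+1)=0$ with $k\in J$. Then $A_{\varphi(k)}x(k)=0$ and $C_{\varphi(k)}x(k)=0$, so observability gives $x(k)=0$. Backward induction yields $x(a)=0$. ∎

## Appendix B

*Proof of Proposition 3.1.* We work over $\mathbb C$ and use two standard facts [17, Chapter 1, §6].

- A closed subset of $\mathbb P^r$ that misses a projective linear subspace of dimension $t-1$ has dimension at most $r-t$. Negative dimension means that the set is empty.
- If a regular map sends a constructible set into a set of dimension at most $d_1$, with fibers of dimension at most $d_2$, then the constructible set has dimension at most $d_1+d_2$. Taking images does not increase dimension.

The dimension count below is of the kind used for linear spaces of matrices in [8].

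Write $H_v$ for $H(k)$ at $v$. Identify the functional $w\mapsto\sum_{i=0}^{r+n}\zeta_i^Tw(k-n+i)$ with the polynomial vector $\sum_i\zeta_is^i$. Let $\mathcal A$ be the space of such functionals that vanish for every $v$. By Lemma 3.1(b) and (2),
$$
\dim\mathcal A=r+1,\qquad s^{j-k}\xi_l(s)\in\mathcal A .
$$

Identify $\lambda\in\mathbb C^{r+1}$ with the scalar polynomial $\sum_{i=0}^r\lambda_is^i$. For a polynomial vector $\xi$ of degree at most $n$, the functional $\xi^TH(k)\lambda$ then corresponds to the product $\lambda(s)\xi(s)$. For $\lambda\ne0$, put
$$
\kappa(\lambda)=\dim\{\xi:\ \deg\xi\le n,\ \lambda\xi\in\mathcal A\}.
$$
The linear map $v\mapsto H_v\lambda$ has rank $r+1-\kappa(\lambda)$, and its matrix is linear in $\lambda$. Hence the sets
$$
X_t=\{[\lambda]\in\mathbb P^r:\ \kappa(\lambda)\ge t\}
$$
are Zariski closed.

**Step 1: $\dim X_t\le r-t$ for $2\le t\le r+1$.** Choose $t$ consecutive exponents in $[0,r]$ that include $j-k$. Let $\Lambda$ be the $t$-dimensional space of polynomials supported on them. By the first fact, it suffices to show that $\kappa(\lambda)<t$ for every nonzero $\lambda\in\Lambda$.

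The products $\lambda\xi$ with $\lambda\in\Lambda$ involve only the samples in an interval $J'$ of length $t+n$, and $J'$ contains $[j-n,j]$. Let $\mathcal A'$ consist of the members of $\mathcal A$ supported on $J'$. By Lemma 3.1(b),
$$
\dim\mathcal A'=(m+1)|J'|-(n+m|J'|)=t .
$$
Suppose that $\kappa(\lambda)\ge t$. Multiplication by $\lambda$ is injective, so every member of $\mathcal A'$ has the form $\lambda\xi$ with $\deg\xi\le n$. In particular,
$$
s^{j-k}\xi_l=\lambda\xi
$$
for such a $\xi$. The entries of $\xi_l$ are coprime, so $\lambda$ divides $s^{j-k}$. Since $\deg\xi_l=n\ge\deg\xi$, we also have $\deg\lambda\ge j-k$. Thus $\lambda$ is a constant multiple of $s^{j-k}$.

For this $\lambda$, the number $\kappa(\lambda)$ is the codimension of $W_{[j-n,j]}$, which is $1$. This contradicts $\kappa(\lambda)\ge t\ge2$.

**Step 2: the dimension count.** For $0\le t\le r+1$, let
$$
\mathcal I_t=\{(v,[\lambda]):\ H_v\lambda=0,\ \kappa(\lambda)=t\}.
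$$
Its nonempty fibers over $\mathbb P^r$ have dimension $Q-r-1+t$. For $t=0$ the base has dimension at most $r$. For $t\ge2$ it has dimension at most $r-t$, by Step 1. In both cases $\dim\mathcal I_t\le Q-1$.

For $t=1$, the part of $\mathcal I_1$ over a proper closed subset $Y\subset\mathbb P^r$ has dimension at most $(r-1)+(Q-r)=Q-1$. Projecting to $\mathbb C^Q$ gives the following statement.

> $(\ast)$ Let $Y$ be a proper closed subset of $\mathbb P^r$. For all $v$ outside a proper algebraic subset of $\mathbb C^Q$, every nonzero $\lambda\in\ker H_v$ satisfies $\kappa(\lambda)=1$ and $[\lambda]\notin Y$.

Take $Y$ to be the union of the coordinate hyperplanes. Then no nonzero null vector has a zero entry, so any $r$ columns of $H_v$ are independent. The real points of a proper algebraic subset form a null set. This proves (a).

Now suppose that $\det H_v$ vanishes for all real $v$, and hence for all complex $v$. If $X_1\neq\mathbb P^r$, then $(\ast)$ with $Y=X_1$ makes $H_v$ invertible for some $v$, a contradiction. So $X_1=\mathbb P^r$. In particular, every polynomial of degree $r$ divides a nonzero member of $\mathcal A$.

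**Step 3: the structure of $\mathcal A$.** Suppose that some member of $\mathcal A$ is not a multiple of $\xi_l$ by a rational function. Since $s^{j-k}\xi_l\in\mathcal A$, evaluation at some $s_1\in\mathbb C$ has rank at least two on $\mathcal A$. The members vanishing at $s_1$ form a space of dimension at most $r-1$.

A nonzero polynomial vector has finitely many zeros. We can therefore choose further distinct points $s_2,\dots,s_r$ so that vanishing at each new point lowers the dimension by at least one, until it reaches zero. No nonzero member of $\mathcal A$ is then divisible by $\prod_{i=1}^r(s-s_i)$. This contradicts Step 2.

Every member of $\mathcal A$ is thus a rational multiple of $\xi_l$. By coprimeness, the multiplier is a polynomial, and its degree is at most $r$. Since $\dim\mathcal A=r+1$, all such multipliers occur. Hence $s^i\xi_l\in\mathcal A$ for $0\le i\le r$, which is (b). ∎

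## Appendix C

*Proof of Theorem 5.2.* We use the theorem of Davison and Wang [7]: if $(A,B,C)$ is controllable and observable, then $A+BK'C$ has distinct eigenvalues for almost every $K'$.

For almost every $K$, all the matrices $I-D_lK$ are invertible. With input $\tilde u=u-Ky$, the record is then generated by an SLS with the same $\varphi$ and the matrices
$$
\tilde A_l=A_l+B_lK(I-D_lK)^{-1}C_l,\qquad \tilde B_l=B_l(I-KD_l)^{-1},
$$
$$
[\tilde C_l\;\,\tilde D_l]=(I-D_lK)^{-1}[C_l\;\,D_l].
$$
Output feedback preserves minimality, and the transformation is undone by $-K$. So distinct $G_l$ give distinct $\tilde G_l$, and distinct $[C_l\;\,D_l]$ give distinct $[\tilde C_l\;\,\tilde D_l]$. Also,
$$
G_l=(I+\tilde G_lK)^{-1}\tilde G_l . \tag{7}
$$

The map $K\mapsto K(I-D_lK)^{-1}$ is a diffeomorphism near $0$. By [7], the discriminant of the characteristic polynomial of $\tilde A_l$ is therefore a nonzero rational function of $K$. So for almost every $K$, each $\tilde A_l$ has distinct eigenvalues.

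Fix such a $K$. Almost every $F$ is invertible and has the following two properties, since each failure imposes a nontrivial linear condition on a row of $F$.

- No $f_i^T\tilde C_l$ annihilates an eigenvector of $\tilde A_l$.
- Multiplication by $f_i^T$ keeps distinct $\tilde G_l$ distinct, and keeps distinct $[\tilde C_l\;\,\tilde D_l]$ distinct.

Each record (3) then comes from a single-output SLS that satisfies Assumptions 2.1 and 2.2. It satisfies Assumption 5.1 if (1) does. For each $\varphi$, the map $(x(1),u)\mapsto(x(1),\tilde u)$ is a linear bijection. Thus all $p$ records are generic for almost every $v$.

By Lemma 3.2(a), a window that is singular for every $i$ yields $f_i^T\tilde G_l$ with one and the same $l$, namely the discrete state at a settled instant of the window. The arguments of Sections 4 and 5 therefore apply to the joint test. They give the switching statements, and they give the coefficients of the rows of $F\tilde G_l$ with error $O(\varepsilon)$. Since $I+\tilde D_lK$ is invertible, (7) expresses each Markov parameter of $G_l$ as a smooth function of these coefficients. This proves the estimation claims.

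It remains to prove identifiability. The conditions imposed on $(K,F,v)$ are semialgebraic, hence measurable. By Fubini's theorem, for almost every $v$ they hold for almost every $(K,F)$. Fix such a $v$, and let a second member of $\mathcal C(n+1,L_0)$ produce the same record.

Choose $(K,F)$ so that, in addition, the transformed submodels of the second system are minimal, and $G\mapsto f_1^T\tilde G$ is injective on the union of the two sets of transfer functions. By the preceding argument, this excludes only a null set. Theorem 4.1(b), applied to the first record in (3), shows that the two sets coincide. ∎

## Appendix D

*Proof of Theorem 6.1.* We use the classical unfolding of a path in a Euclidean cone [5, Chapter I.5]. For a finite sequence $f$, write $V(f)=\sum_j\|f_{j+1}-f_j\|$.

Let $f_j=R_j\psi_j$ for $0\le j\le t$, with $R_j\ge0$ and unit vectors $\psi_j$. Put
$$
\phi_j=\min\Big\{\pi,\ \sum_{i<j}\angle(\psi_i,\psi_{i+1})\Big\},\qquad P_j=R_j(\cos\phi_j,\ \sin\phi_j).
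$$
By the law of cosines, $\|P_{j+1}-P_j\|\le\|f_{j+1}-f_j\|$, with equality if the total angle is at most $\pi$. Summing and comparing first coordinates gives
$$
V(f)\ge R_0-R_t\cos\phi_t . \tag{8}
$$

**(a)** On $[a,b]$, write $\hat\theta(j)-\theta^*=f_j+q_j$, where $f_j\perp z(j)$ and $q_j$ is parallel to $z(j)$. By feasibility and the Cauchy–Schwarz inequality,
$$
\nu:=\sum_{j=a}^b\|q_j\|\le(\rho+E)\Big(\sum_{j=a}^b\|z(j)\|^{-2}\Big)^{1/2}.
$$
Also, $V(q)\le2\nu$.

Since $\vartheta>0$, we have $a<k<b$. Replacing $f_j$ by zero for $a<j<b$ changes neither the residuals nor the values at $a$ and $b$. Optimality gives $V(f+q)\le\|f_a\|+\|f_b\|+V(q)$, and hence
$$
V(f)\le\|f_a\|+\|f_b\|+4\nu . \tag{9}
$$

Write $f_j=\|f_j\|\psi_j$ with a unit vector $\psi_j\perp z(j)$, chosen arbitrarily when $f_j=0$. Let $\phi'$ and $\phi''$ be the total angles of $\psi$ on $[a,k]$ and $[k,b]$, each truncated at $\pi$. The definition of $\vartheta$ gives $\phi'+\phi''\ge\pi+\vartheta$. Applying (8) from $a$ to $k$ and from $b$ to $k$ yields
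$$
V(f)\ge\|f_a\|+\|f_b\|-(\cos\phi'+\cos\phi'')\|f_k\| .
$$
The interval $[\pi-\phi',\phi'']$ lies in $[0,\pi]$ and has length at least $\vartheta$. Therefore
$$
-\cos\phi'-\cos\phi''=\int_{\pi-\phi'}^{\phi''}\sin t\,dt\ge1-\cos\vartheta .
$$
With (9), this gives $\|f_k\|\le4\nu/(1-\cos\vartheta)$. Adding $\|q_k\|\le\nu\le2\nu/(1-\cos\vartheta)$ proves (a).

**(b)** Write $\Omega=\Omega(a,b)$. Take minimizing vectors $\psi_j$ with cumulative angles $\phi_j$, and put
$$
f_j=\frac{\psi_j}{\cos(\phi_j-\Omega/2)} .
$$
The unfolded points $P_j$ lie in order on a straight line. Thus
$$
V(f)=2\tan(\Omega/2)<\frac{2}{\cos(\Omega/2)}=\|f_a\|+\|f_b\| . \tag{10}
$$
Prepend equations satisfied by $\theta^-=\theta^*+f_a$, and append equations satisfied by $\theta^+=\theta^*+f_b$. Let the new regressors run cyclically through the coordinate vectors, so that (5) holds with $T=r$ and $\mu=r^{-1/2}$. If the new segments are long enough, part (a) shows that every solution equals $\theta^-$ at some instant before $a$ and $\theta^+$ at some instant after $b$.

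Between these two instants, consider the sequence that stays at $\theta^-$, follows $\theta^*+f_j$ on $[a,b]$, and then stays at $\theta^+$. It is feasible and has cost $V(f)$. A sequence through $\theta^*$ has cost at least $\|f_a\|+\|f_b\|$ on the same stretch. By (10), it cannot be optimal. ∎
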